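# CALIBRATION AT EVERY BEST-OF-N BUDGET FROM NOISY RANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it cost to build one confidence report that is calibrated at all Best-of-N budgets up to $N$? We study reports that compare a candidate with $k$ unlabeled reference samples. Exact regression of correctness on score and reference rank has worst-case calibration error of order $\sqrt{N/k}$. We show that adding noise squares this error. A report based on a rank redrawn from its Beta posterior has error at most $4(n-1)/(k+2)$ at every budget $n$, with no smoothness assumption, and the order is optimal. When the report is learned from $m$ ordinary labels, the minimax error is $N/k+(N/m)^{2/5}$. With known ranks and chosen labels, it is $(\log N/m)^{2/5}$. All rates are tight up to universal constants and are attained by explicit reports.

## 1 INTRODUCTION

A confidence report is usually fitted once and then used at many sampling budgets. Anonymous (2027) shows that it stays calibrated at every budget exactly when the candidate's rank within its prompt says nothing further about correctness. That paper therefore estimates the rank from a few reference samples and regresses correctness on score and estimated rank. In its experiments this reduces drift but does not remove it. We ask: how well can any fixed report do with $k$ references and $m$ labels, and is regression the right way to use them?

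At budget $N$, the winner lies in the top $1/N$ or so of its prompt's scores. About $k/N$ references fall there, so its rank is measured with relative error $\sqrt{N/k}$. Regression inherits this error even with unlimited labels, and one might expect every report to do so. A better report makes the measurement noisier. If the candidate beats $R$ references, draw $\widetilde U\sim\mathrm{Beta}(R+1,k-R+1)$ and report the probability of correctness given $\widetilde U$.

**Theorem** (Informal; see Thms. 1–3)**.** *The redrawn-rank report has calibration error at most $4(n-1)/(k+2)$ at every budget $n$, in every model. For $N\ge2$, the minimax error over budgets $1,\dots,N$ is of order $N/k+(N/m)^{2/5}$ with $m$ ordinary labels. It is of order $(\log N/m)^{2/5}$ with known ranks and $m$ chosen labels. Both rates are capped at one.*

Tolerance $\epsilon$ thus costs $N/\epsilon$ references, where regression can need $N/\epsilon^2$. It also costs $N\epsilon^{-5/2}$ ordinary labels. The exponent $2/5$ is familiar from estimating twice differentiable functions, but here the correctness probability is only measurable.

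The proofs rest on a cancellation. The first-order bias from selection is a conditional covariance between rank and correctness. After the redraw, this covariance is nearly proportional to the slope of the reporting curve. The curve crosses each confidence level alternately upward and downward, so these biases cancel however much it oscillates.

**Related Work.** Anonymous (2027, Prop. 5) bounds the error due to references by $\Lambda/\sqrt{6k}$ when correctness is $\Lambda$-Lipschitz in rank. Without smoothness, that paper's histogram bound (Thm. 12) gives $\widetilde O((N/m)^{1/3})$ from exact ranks. Its minimax theorem concerns estimating the residual of a given report, whereas we construct the report. Sarkar and Baichoo (2026) obtain a logarithmic dependence on the largest budget for the labels needed to audit accuracy curves.

Our goal is multicalibration (Hébert-Johnson et al., 2018) with respect to the selection weights. General multicalibration costs $\widetilde\Theta(\epsilon^{-3})$ labels, and a fixed number of binary groups costs about $\epsilon^{-2}$ (Collina et al., 2026). Best-of-N falls strictly between. Gibbs and Tibshirani (2025) prove an $m^{-2/5}$ lower bound for deterministic predictors under the weaker requirement of calibrated multiaccuracy. Lu et al. (2026) give matching upper and lower bounds for that requirement with randomized predictors. Our label lower bound follows the idea, used by Gibbs and Tibshirani and by Collina et al., that a monotone weight prevents a predictor from being coarse. We apply it at $\log N$ scales at once. Upper bounds for calibrated multiaccuracy would control only the mean residual at budgets above one.

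The redraw is one step of the beta-binomial Gibbs sampler (Diaconis et al., 2008), whose transition operator is the Bernstein–Durrmeyer operator (Derriennic, 1981). Our covariance identity is a relative of Tweedie's formula (Efron, 2011). Randomizing a forecast to obtain calibration is also an established device (Kakade and Foster, 2008); we randomize its input.

**Organization.** Sec. 2 defines the redrawn rank. Sec. 3 treats references, Sec. 4 treats labels, and Sec. 5 concludes. The appendices complete all proofs.

## 2 Reports under Selection

We use the model of Anonymous (2027). Given a prompt $X$, candidates are i.i.d. Each has a score $S\in[0,1]$, correctness $Y\in\{0,1\}$, and an independent uniform tie variable $V$. Selection at budget $n$ returns the largest of $n$ keys $(S,V)$ in lexicographic order. If $F_X$ is the conditional score CDF, the rank
$$U=F_X(S^-)+V\{F_X(S)-F_X(S^-)\}$$
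is uniform and independent of $X$.

The $k\ge1$ *references* are further unlabeled candidates for the same prompt, and selection ignores them. A candidate of rank $u$ beats $n-1$ competitors with probability $u^{n-1}$. Hence, for any bounded function $f$ of the prompt, candidate, references, and private randomness,
$$\mathbb E_nf=\mathbb E[w_n(U)f],\qquad w_n(u)=nu^{n-1}. \tag{1}$$
Here $\mathbb E_n$ and $P_n$ refer to the winner, and $\mathbb E$ refers to an ordinary candidate.

**Definition 1** (Reports and their error)**.** A *$k$-reference report* $C\in[0,1]$ is a function of the candidate's key, the reference keys, and private randomness. The function is the same at all budgets. Its mean residual and calibration error are
$$\Delta_n=\mathbb E_n[Y-C],\qquad \mathrm{ECE}_n(C)=\sup_{|h|\le1}\big|\mathbb E_n[h(C)(Y-C)]\big|.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

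**The Redrawn Rank.** Let $R$ count the references below the candidate, so that $R\mid X,S,U,Y\sim\mathrm{Bin}(k,U)$. Put
$$b_r(x)=\binom krx^r(1-x)^{k-r},\qquad \beta_r=(k+1)b_r,\qquad v(x)=x(1-x).$$
Then $R$ is uniform on $\{0,\dots,k\}$, and $U$ has density $\beta_R$ given $R$. Let $\widetilde U$ be a fresh draw from $\beta_R$. It is uniform, and $R\mid\widetilde U=x\sim\mathrm{Bin}(k,x)$. With $\mu_r=\mathbb E[Y\mid R=r]$,
$$g(x):=\mathbb E[Y\mid\widetilde U=x]=\sum_r\mu_rb_r(x),\qquad \mathbb E[U-x\mid\widetilde U=x]=\frac{1-2x}{k+2}. \tag{2}$$

**Lemma 1** (Covariance and slope)**.** *The covariance $\gamma(x)=\mathrm{Cov}(U,Y\mid\widetilde U=x)$ satisfies*
$$|(k+2)\gamma(x)-2v(x)g'(x)|\le\tfrac32\qquad(0<x<1).$$

*Proof sketch.* Both terms are linear in the correctness means given a count from $k+1$ references. Their coefficient vectors differ by at most $3$ in $\ell^1$. App. A gives the calculation. □

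**Lemma 2** (Crossings cancel)**.** *On an open interval, let $\phi$ be continuously differentiable and tend to zero at both ends. Let $g,\widehat g$ be bounded and real-analytic, with $0\le g\le1$, and put $e=\widehat g-g$. For measurable $h:\mathbb R\to[-1,1]$,*
$$\left|\int\phi\,h(\widehat g)\,g'\right|\le\frac12\int|\phi'|+\int\big(|\phi'e|+|\phi e'|\big).$$

*Proof.* Let $H(y)=\int_{1/2}^yh$. The function $\widehat g$ is constant or locally piecewise strictly monotone, so $(H\circ\widehat g)'=h(\widehat g)\widehat g'$ almost everywhere. Write $g'=\widehat g'-e'$, integrate the first term by parts, and use $|H(\widehat g)|\le\frac12+|e|$. □

## 3 Calibration from Finitely Many References

In this section the report may depend on the model, as it could with unlimited labels.

### 3.1 An Error Bound

Call $G$ *prompt information* if it is a function of $X$ and of additional candidates, separate from both the selection pool and the $k$ references.

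**Theorem 1** (Optimal use of references)**.** *In every model, $C=g(\widetilde U)$ satisfies*
$$\mathrm{ECE}_n(C)\le\frac{4(n-1)}{k+2}\qquad(n\ge1). \tag{3}$$
*So does $C=\mathbb E[Y\mid G,\widetilde U]$ for any prompt information $G$.*

*Conversely, for all $N\ge2$ and $k\ge1$, there is a model with two prompts and continuous scores in which every $k$-reference report has*
$$\max_{n\le N}|\Delta_n|\gtrsim\min\{1,N/k\}. \tag{4}$$

The lower bound concerns the mean residual, so it also applies to binned ECE.

*Proof.* For later use, we allow an arbitrary polynomial $\widehat g=g+e$ and let $C$ be $\widehat g(\widetilde U)$ clipped to $[0,1]$. With $\phi_n=vw_n'$, we show
$$\mathrm{ECE}_n(C)\le\frac{4(n-1)}{k+2}+\int w_n|e|+\frac1{k+2}\int\Big[(w_n'+2|\phi_n'|)|e|+2\phi_n|e'|\Big]. \tag{5}$$
This is immediate for $n=1$, so take $n\ge2$ and $|h|\le1$.

*Expansion of the weight.* Write
$$w_n(U)=w_n(\widetilde U)+w_n'(\widetilde U)(U-\widetilde U)+\rho.$$
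Convexity gives $\rho\ge0$. Both ranks are uniform, so Eq. (2) yields
$$\mathbb E\rho=\frac1{k+2}\int w_n'(x)(2x-1)\,dx=\frac{n-2}{k+2}.$$
Multiply the expansion by $h(C)(Y-C)$ and take expectations. The first term contributes at most $\int w_n|e|$ in absolute value, and the last at most $\mathbb E\rho$. The middle term contributes
$$\int w_n'(x)\,h(C)\left\{\gamma(x)+\frac{1-2x}{k+2}\,(g(x)-C)\right\}dx.$$
Its second part is at most $\int w_n'|e|/(k+2)$ in absolute value.

*Cancellation of the covariance.* By Lem. 1, replacing $\gamma$ with $2vg'/(k+2)$ costs at most $3n/(2(k+2))$. What remains is $\frac2{k+2}\int\phi_nh(C)g'$. The function $\phi_n(x)=n(n-1)x^{n-1}(1-x)$ is unimodal and vanishes at both ends. Therefore
$$\int|\phi_n'|=2(n-1)(1-1/n)^{n-1}\le n-1.$$
Apply Lem. 2, absorbing the clipping into $h$. Since $(n-2)+\frac32n+(n-1)\le4(n-1)$, we obtain Eq. (5). Setting $e=0$ gives Eq. (3).

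*Prompt information.* Given $G$, the rank is still uniform and $R\mid G,U,Y\sim\mathrm{Bin}(k,U)$. Apply the argument conditionally on $G$ and average. App. B.1 proves Eq. (4). □

### 3.2 The Role of the Score

The redrawn-rank report uses the candidate's score only through comparisons. Conditioning on the score itself destroys the uniformity of $U$, on which the cancellation depends.

**Proposition 1** (Regression on score and rank)**.** *For $N\ge2$, the report $C=\mathbb E[Y\mid S,R]$ satisfies*
$$\sup_{\text{models}}\mathrm{ECE}_N(C)\asymp\min\{1,\sqrt{N/k}\}.$$
*The lower bound holds for $|\Delta_N|$, in a model where a constant report is calibrated at every budget.*

This report is the population target of the rank-aware fit with independent references in Anonymous (2027). Its drift cannot be removed by more labels or a larger regression model. The predictive value of the score can instead be recovered from a second pool of references.

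**Proposition 2** (Retaining the score's accuracy)**.** *Let $G$ list the scores of $k+1$ additional references. Then $C=\mathbb E[Y\mid G,\widetilde U]$ satisfies Eq. (3) and*
$$\mathbb E_n(Y-C)^2\le\mathbb E_n(Y-S)^2+13\sqrt{n/(k+1)}\qquad(n\ge1).$$

*Proof sketch.* For Prop. 1, take two prompts that $k$ references cannot reliably distinguish. At a common score, selection changes their relative odds by order $\sqrt{N/k}$. For Prop. 2, an order statistic of $G$ serves as a substitute for $S$. See App. B.2 and B.3. □

## 4 Calibration from Finite Samples

A learner now builds a report $\widehat C$ from $m\ge1$ labels. Its minimax error is
$$\mathfrak R=\inf_{\text{learners}}\ \sup_{\text{models}}\ \max_{n\le N}\ \mathbb E_{\rm train}\,\mathrm{ECE}_n(\widehat C).$$
For $N=1$, reporting the sample mean gives error at most $m^{-1/2}$. The exponent changes as soon as $N=2$.

### 4.1 Passive Labels

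Each of $m$ independent prompts supplies one labeled ordinary candidate and $k$ references. The learner outputs a $k$-reference report. We use
$$\widehat g(x)=\frac1m\sum_{i=1}^mY_i\,\beta_{R_i}(x),\qquad \widehat C=\widehat g(\widetilde U)\text{ clipped to }[0,1]. \tag{6}$$

**Theorem 2** (Joint minimax error)**.** *For $N\ge2$,*
$$\mathfrak R_{\rm passive}\asymp\min\left\{1,\ \frac Nk+\Big(\frac Nm\Big)^{2/5}\right\}.$$
*Eq. (6), applied with the first $\min\{k,\lceil N^{3/5}m^{2/5}\rceil\}$ references, attains this rate even with the maximum over budgets inside the expectation. The label term remains necessary when exact ranks are available.*

*Proof.* We may assume $k,m\ge N$. Let $e=\widehat g-g$, which has mean zero, and put $\tau(x)^2=\max_r\beta_r(x)/m$. The standard bound $\max_rb_r\lesssim(kv)^{-1/2}$ gives $\tau\lesssim m^{-1/2}(k/v)^{1/4}$. Since $v\beta_r'=(r-kx)\beta_r$,
$$\mathbb Ee^2\le\frac1m\sum_rb_r\beta_r\le\tau^2,\qquad \mathbb E(ve')^2\le\frac1m\sum_r(r-kx)^2b_r\beta_r\le kv\tau^2.$$

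Put $\overline w(x)=\min\{N,1/(1-x)\}$. Both $(1-x)w_n$ and $\frac12(1-x)^2w_n'$ are binomial probabilities, and $w_n'=nw_{n-1}$ for $n\ge2$. Thus, for all $n\le N$,
$$w_n\le\overline w,\qquad w_n'\le N\overline w,\qquad(1-x)w_n'\le2\overline w.$$
These imply $\sqrt v\,w_n'\le\sqrt{2N}\,\overline w$. They also imply $|\phi_n'|\le3N\overline w$, because $\phi_n=(n-1)(1-x)w_n$. Eq. (5) and $k\ge N$ now give
$$\mathbb E\max_{n\le N}\mathrm{ECE}_n(\widehat C)\lesssim\frac Nk+\int\overline w\,\tau\lesssim\frac Nk+\frac{(Nk)^{1/4}}{\sqrt m}.$$
Replacing $k$ with the stated number of references, which is at least $N$, proves the upper bound. The lower bound combines Eq. (4) with App. D. □

Exact ranks therefore improve on $N^{3/5}m^{2/5}$ references by at most a constant factor.

### 4.2 Chosen Labels

Suppose exact ranks are available in training and deployment. The learner inspects any number of unlabeled candidates, each on a fresh prompt, and adaptively chooses $m$ to label.

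**Theorem 3** (Minimax error with chosen labels)**.** *For $N\ge2$,*
$$\mathfrak R_{\rm chosen}\asymp\min\left\{1,\ \Big(\frac{\log N}m\Big)^{2/5}\right\}.$$
*A design that labels one candidate in each of $m$ fixed rank intervals attains this rate.*

*Proof sketch.* Multiplicative Gamma noise of shape $s$ on $-\log U$ has the same relative size at every scale. Lem. 2 then gives bias $O(1/s)$ at all budgets. Geometrically spaced labels add error $O(s^{1/4}\sqrt{\log N/m})$. For the lower bound, correctness oscillates across order $\log N$ scales, and calibration forces the report to resolve each of them. Apps. C and D give the details. □

## 5 Conclusion and Discussion

Calibration within a small tolerance $\epsilon$ at all budgets up to $N$ costs $\Theta(N/\epsilon)$ references and $\Theta(N\epsilon^{-5/2})$ ordinary labels. With known ranks, choosing the labels lowers their number to $\Theta(\epsilon^{-5/2}\log N)$. Each optimal report deliberately blurs the rank.

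These are worst-case results, and we report no experiments. The label lower bounds concern unbinned ECE. The learned reports use rank alone, while Prop. 2 retains the score's accuracy only at the population level. Whether that accuracy can be retained at the optimal label rate is open.

## A Proof of the Covariance Bound

Put $\kappa=k+1$. For $0\le j\le\kappa$, let $y_j\in[0,1]$ be the mean of $\eta(u)=\mathbb E[Y\mid U=u]$ under $\mathrm{Beta}(j+1,\kappa-j+1)$. Multiplying $\beta_r$ by $u$ and by $1-u$ gives
$$\mathbb E[UY\mid R=r]=\frac{r+1}{k+2}\,y_{r+1},\qquad \mu_r=\frac{r+1}{k+2}\,y_{r+1}+\frac{\kappa-r}{k+2}\,y_r.$$
Hence
$$\mathrm{Cov}(U,Y\mid R=r)=\frac{(r+1)(\kappa-r)}{(k+2)^2}(y_{r+1}-y_r).$$
Also, $vg'=\sum_r(r-kx)\mu_rb_r=\mathrm{Cov}(R,\mu_R\mid\widetilde U=x)$. Since $\mathbb E[U\mid R]=(R+1)/(k+2)$, the law of total covariance yields
$$(k+2)\gamma-2vg'=\sum_rb_r\big\{(k+2)\mathrm{Cov}(U,Y\mid R=r)-(r-kx)\mu_r\big\}=\sum_{j=0}^\kappa D_jy_j.$$
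Here, with $b_{-1}=b_\kappa=0$,
$$D_j=A_j(k+3-2j+kx)-B_j(2j+1-kx),\qquad A_j=\frac{j\,b_{j-1}}{k+2},\qquad B_j=\frac{(\kappa-j)b_j}{k+2}.$$
We have $\sum_j(A_j+B_j)=1$. Taking $Y\equiv1$ shows that $\sum_jD_j=0$.

Let $z_j=j-\kappa x$, and let $t_j$ be the $\mathrm{Bin}(\kappa,x)$ mass at $j$ divided by $\kappa(\kappa+1)$. Then $A_j=t_jj^2/x$ and $B_j=t_j(\kappa-j)^2/(1-x)$, so
$$A_j+B_j=t_j\Big(\kappa^2+\frac{z_j^2}v\Big),\qquad(1-x)A_j-xB_j=t_j\Big(2\kappa z_j+\frac{(1-2x)z_j^2}v\Big).$$
It follows that
$$\begin{aligned}D_j&=\kappa\{(1-x)A_j-xB_j\}-2z_j(A_j+B_j)+(2-x)A_j-(1+x)B_j\\&=t_j(\kappa-2j)z_j^2/v+(2-x)A_j-(1+x)B_j.\end{aligned}$$
Now $|\kappa-2j|\le\kappa$ and $\sum_jt_jz_j^2=v/(\kappa+1)$, so $\sum_j|D_j|\le3$. Therefore $|\sum_jD_jy_j|=|\sum_jD_j(y_j-\frac12)|\le\frac32$. □

## B Proofs for Finitely Many References

### B.1 The Lower Bound in Thm. 1

Put $M=\lfloor N/2\rfloor$ and $\alpha=\frac12\min\{1,\sqrt{M/k}\}$. Let $X$ be uniform on $\{0,1\}$. Write $S=e^{-Z}$ and set
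$$F_X(e^{-z})=\exp\big(-z-X\alpha\min\{z,1/M\}\big).$$
The KL divergence of the score law on prompt $0$ from that on prompt $1$ is
$$(1-e^{-1/M})\{\alpha-\log(1+\alpha)\}\le\alpha^2/(2M).$$
By Pinsker's inequality, the two laws of the $k$ reference keys are within $1/4$ in total variation. On $\{Z\le1/M\}$, both densities of $Z$ are at least $e^{-3/2}$. On this event we also have $U^M=e^{-(1+X\alpha)MZ}$ and $w_M(U)\ge e^{-3/2}M$.

Let $Y=\mathbf 1\{U^M>1/2\}$. Since $w_{2M}(u)-w_M(u)=w_M(u)(2u^M-1)$, every report satisfies
$$\Delta_{2M}-\Delta_M=\mathbb E\big[w_M(U)\,|2U^M-1|\,|Y-C|\big].$$
Restrict to the interval $1-\alpha/2\le MZ/\log2\le1-\alpha/4$, whose length in $Z$ is of order $\alpha/M$. Because $(1+\alpha)(1-\alpha/2)\ge1+\alpha/4$, on this interval $Y=1-X$ and $|2U^M-1|\gtrsim\alpha$. For each such $z$, the total variation bound gives
$$\mathbb E[1-C\mid Z=z,X=0]+\mathbb E[C\mid Z=z,X=1]\ge\tfrac34.$$
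Hence $\Delta_{2M}-\Delta_M\gtrsim M\cdot\alpha\cdot\alpha/M=\alpha^2$, which proves Eq. (4). □

### B.2 Proof of Prop. 1

Put $\delta_n=\sqrt{2n/(k+1)}$. We first show that every nondecreasing $\psi$ with $0\le\psi\le w_n$ satisfies
$$\mathbb E|\psi(U)-\psi(\widetilde U)|\le\delta_n. \tag{7}$$
Take two independent uniform samples of size $k+1$. Their order statistics at a common uniform index have the law of $(U,\widetilde U)$. A point $t$ separates exactly $|K-K'|$ of these pairs, where $K,K'$ are independent $\mathrm{Bin}(k+1,t)$ counts. It therefore separates $U$ and $\widetilde U$ with probability at most $\sqrt{2(1-t)/(k+1)}$. Integrate against $d\psi$ and use
$$\int\sqrt{1-t}\,d\psi(t)\le\int_0^1\frac{w_n(t)}{2\sqrt{1-t}}\,dt\le\int_{1-1/n}^1\frac{n\,dt}{2\sqrt{1-t}}=\sqrt n.$$
The second inequality holds because $w_n$ is a density bounded by $n$. This proves Eq. (7).

*Upper bound.* For $C=\mathbb E[Y\mid S,R]$, we have $\mathbb E[w_N(\widetilde U)h(C)(Y-C)]=0$. Eq. (7) gives $\mathrm{ECE}_N(C)\le\delta_N$.

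*Lower bound.* Use the scores of App. B.1 with $Y=1-X$. The constant report $1/2$ is calibrated at all budgets. For $C=P(X=0\mid S,R)$, conditioning on $(S,R)$ gives
$$\Delta_N=\mathbb E\big[C(1-C)\{w_N(F_0(S))-w_N(F_1(S))\}\big].$$
The term in braces is nonnegative, and it is $\gtrsim N\alpha$ on $\mathcal E=\{1/2\le MZ\le1\}$. Let $p_x$ be the density of $(Z,R)$ given $X=x$. The density and total variation bounds above imply
$$\mathbb E[C(1-C)\mathbf 1_{\mathcal E}]=\frac12\int_{\mathcal E}\frac{p_0p_1}{p_0+p_1}\ge\frac14\int_{\mathcal E}\min\{p_0,p_1\}\gtrsim\frac1M.$$
Thus $\Delta_N\gtrsim\alpha$. □

### B.3 Proof of Prop. 2

Draw $R'\sim\mathrm{Bin}(k,\widetilde U)$. Let $S'$ and $U'$ be the score and rank of the $(R'+1)$th lowest additional reference. Given $X$, the pair $(\widetilde U,U')$ has the same law as $(U,\widetilde U)$.

The score $S'$ is a randomized function of $(G,\widetilde U)$. Therefore
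$$\mathbb E\big[w_n(\widetilde U)\{(Y-C)^2-(Y-S')^2\}\big]\le0.$$
By Eq. (7), $\mathbb E_n(Y-C)^2\le\mathbb E_n(Y-S')^2+\delta_n$.

Let $Q_X$ be the conditional score quantile function and put $\psi=w_nQ_X$. Then $S=Q_X(U)$ and $S'=Q_X(U')$ almost surely, so
$$w_n(U)|S-S'|\le|\psi(U)-\psi(U')|+|w_n(U)-w_n(U')|.$$
Apply Eq. (7) twice to each term, conditionally on $X$, to get $\mathbb E_n|S-S'|\le4\delta_n$. Squared loss is $2$-Lipschitz, so the total excess is at most $9\delta_n\le13\sqrt{n/(k+1)}$. □

## C The Upper Bound with Chosen Labels

Fix an integer $s\ge4$. Let $T=-\log U$ and $O=\Gamma/T$, where $\Gamma\sim\mathrm{Gamma}(s,1)$ is independent. Put $q_\lambda(t)=\lambda^{s+1}t^se^{-\lambda t}/s!$ and
$$g_\eta(o)=\int_0^\infty\eta(e^{-t})\,q_{1+o}(t)\,dt.$$

**Lemma 3** (Gamma noise)**.** *If $\mathbb E[Y\mid U]=\eta(U)$, then $\mathrm{ECE}_n(g_\eta(O))\le8/s$ for every $n\ge1$.*

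*Proof.* Under $P_n$, the variable $T$ is exponential with rate $n$. Given $O=o$, it has density $q_{n+o}$. The density of $O$ is $p_n(o)=nso^{s-1}/(n+o)^{s+1}$. Hence the residual moment for a test $h$ is
$$\int p_n(o)\,h(g_\eta(o))\,\{g_\eta(o+n-1)-g_\eta(o)\}\,do.$$
Expand the difference to first order. With $y=o/(n+o)$, the function $np_n=sy^{s-1}(1-y)^2$ is unimodal and at most $4/s$. Lem. 2 bounds the linear term by $4/s$.

For the remainder,
$$\partial_\lambda^2q_\lambda=q_\lambda\big\{(t-(s+1)/\lambda)^2-(s+1)/\lambda^2\big\}.$$
This is a difference of two nonnegative functions, each with integral $(s+1)/\lambda^2$. Thus $|g_\eta''(o)|\le(s+1)/o^2$, and the remainder is at most
$$\tfrac12n^2(s+1)\,\mathbb E_nO^{-2}=\frac{s+1}{(s-1)(s-2)}\le\frac4s.\qquad\square$$

*The learner.* Put $L=\log(N+1)$. We may assume $m\ge L$. Split $[0,1]$ into intervals $I_1,\dots,I_m$ of equal mass under the density $1/\{L(1-u+1/N)\}$. Label the first candidate whose rank falls in $I_j$, and set $\widehat\eta$ equal to its label $Y_j$ on $I_j$.

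At deployment, redraw the rank uniformly within its interval to obtain $U'$. Report $\widehat C=g_{\widehat\eta}(O)$ with $O=\Gamma/(-\log U')$.

*Rounding error.* For $u\in I_j$, we have $|I_j|\le(e^{L/m}-1)(1-u+1/N)$. For $n\le N$, it follows that
$$\mathbb E|w_n(U)-w_n(U')|\le\sum_j|I_j|\int_{I_j}w_n'\le\frac{2L}m\int(1-u+1/N)\,w_n'(u)\,du\le\frac{4L}m.$$
At this cost we replace $w_n(U)$ by $w_n(U')$. The rank $U'$ is uniform, and $\mathbb E[Y\mid U']=\mathbb EY_j$ on $I_j$. Apply Lem. 3 to the model with regression function $\widehat\eta$. This gives
$$\mathrm{ECE}_n(\widehat C)\le\frac{4L}m+\frac8s+\int p_n(o)\Big|\sum_j\pi_j(o)(Y_j-\mathbb EY_j)\Big|\,do,$$
where $\pi_j(o)$ is the mass that $q_{n+o}$ gives to $\{t:e^{-t}\in I_j\}$.

*Estimation error.* The labels are independent, so the absolute sum has expectation at most $\sqrt{\max_j\pi_j(o)}$. In the variable $t$, the design density is at least $e^{-t}/\{L(t+1/n)\}$. Also,
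$$e^tq_{n+o}(t)\le y^{-s-1}\,o\,(ot)^se^{-ot}/s!,\qquad o/n\le1/(1-y).$$
Stirling's formula therefore gives
$$\max_j\pi_j(o)\le\frac Lm\sup_t\,(t+1/n)e^tq_{n+o}(t)\le\frac{L\sqrt s}m\,y^{-s-1}\Big(1+\frac1{s(1-y)}\Big).$$
Under $p_n$, the variable $y$ has density $sy^{s-1}$. For $s\ge4$,
$$\int_0^1sy^{(s-3)/2}\big\{1+(s(1-y))^{-1/2}\big\}\,dy\lesssim1.$$
Hence $\mathbb E\,\mathrm{ECE}_n(\widehat C)\lesssim L/m+1/s+s^{1/4}\sqrt{L/m}$. Take $s=4\lceil(m/L)^{2/5}\rceil$. □

## D Lower Bounds for Labels

Use one prompt with $S=U$. Ranks are then known, and references supply only independent randomness. Fix a learner, and let $\epsilon$ be its worst-case value of $\max_{n\le N}\mathbb E\,\mathrm{ECE}_n$.

### D.1 An Oscillating Model

Put $B=1+\lfloor\log_8(N/2)\rfloor$ and $M_i=8^i$ for $0\le i<B$. The windows
$$W_i=\{u:1/4\le u^{M_i}\le3/4\}$$
are disjoint and ordered from left to right. On $W_i$, set $\eta_0(u)=u^{M_i}$ for even $i$ and $\eta_0(u)=1-u^{M_i}$ for odd $i$. Elsewhere, let $\eta_0(u)\in\{0,1\}$ be the parity of the number of windows below $u$. Write $\bar c$ for $c$ clipped to $[1/4,3/4]$.

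**Lemma 4** (Calibration forces resolution)**.** *There is a universal $K_0\ge1$ with the following property. If $|\mathbb E[Y\mid U]-\eta_0(U)|\le a$, the learned report $C$ satisfies*
$$\mathbb E_{\rm train}\,\mathbb E_{M_i}\big[\mathbf 1_{W_i}(U)\,(\eta_0(U)-\bar C)^2\big]\le K_0(\epsilon+a)\qquad(0\le i<B).$$

*Proof.* For $c\in[0,1]$, let $z_l=\bar c$ for even $l$ and $z_l=1-\bar c$ for odd $l$. Define
$$f_i(c,u)=(-1)^iw_{M_i}(u)\,(u^{M_i}-z_i)\prod_{l<i}\big\{1-(z_lu^{-M_l})^{i-l}\big\}\prod_{l>i}\big\{1-u^{M_l}/z_l\big\}.$$

*Sign of the test.* Both $f_i(c,\cdot)$ and $\eta_0-\bar c$ change sign exactly at the points where $u^{M_l}=z_l$. On $W_i$, we have $(-1)^i(u^{M_i}-z_i)=\eta_0-\bar c$. On the same window, $z_lu^{-M_l}\le0.9$ for $l<i$, and $u^{M_l}/z_l\le2^{i-l}$ for $l>i$. Both products are therefore bounded below on $W_i$ by a positive universal constant. In particular, $f_i$ has the sign of $\eta_0-\bar c$ throughout $(0,1]$.

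The product $(\eta_0-\bar c)(\eta_0-c)$ is at least $(\eta_0-\bar c)^2$ on the windows and is nonnegative elsewhere. Thus
$$f_i(c,u)\,(\eta_0(u)-c)\gtrsim w_{M_i}(u)\,\mathbf 1_{W_i}(u)\,(\eta_0(u)-\bar c)^2. \tag{8}$$

*Size of the test.* Expand the products and use $w_M(u)u^{n-M}=(M/n)w_n(u)$. This gives $f_i=\sum_na_n(c)w_n$. Every index $n$ that occurs is an integer with
$$M_i/2\le M_i\Big(1-\sum_{d\ge1}d\,8^{-d}\Big)\le n\le2M_{B-1}\le N.$$
A term containing $u^{M_l}$ with $l>i$ has $n\ge M_l$. Grouping terms by the largest such $l=i+d$ gives
$$\sum_n\sup_c|a_n(c)|\le2\prod_{d\ge1}\big(1+(3/4)^d\big)\cdot\Big(2+\sum_{d\ge1}4\cdot5^{d-1}8^{-d}\Big)\lesssim1.$$
Hence $\mathbb E_{\rm train}\mathbb E[f_i(C,U)(Y-C)]\lesssim\epsilon$. Replacing $Y$ with $\eta_0(U)$ changes this by $O(a)$. Eq. (8) completes the proof. □

### D.2 Reduction to Testing

We use Assouad's method. Put $\bar m=18m/N$ for passive labels and $\bar m=m/B$ for chosen labels. Set
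$$J=\lceil\bar m^{1/5}\rceil,\qquad a=1/(2048K_0J^2).$$
Split $[1/4,3/4]$ into $J$ equal open intervals $H_j$, omitting their endpoints. Let $W_{ij}=\{u\in W_i:\eta_0(u)\in H_j\}$. For independent uniform signs $\sigma_{ij}$, let the correctness probability be $\eta_0+a\sigma_{ij}$ on $W_{ij}$ and $\eta_0$ elsewhere.

Averaged over $\sigma$, some window $W_i$ receives at most $\bar m$ labels in expectation. For chosen labels this follows by averaging over the $B$ windows. For passive labels take $i=B-1$, since $|W_{B-1}|\le(\log3)/M_{B-1}\le18/N$. Fix this $i$. We may assume $\epsilon\le a$, since otherwise the bound below already holds.

*The report identifies the cell.* Put $\xi_j=P_{M_i}(U\in W_{ij},\,C\in H_j)$. For a fixed report, this does not depend on $\sigma$. Since $U^{M_i}$ is uniform under $P_{M_i}$, we have $\xi_j\le1/(2J)$.

With $P_{M_i}$-probability $1/4$, the rank lies in $W_i$ and $\eta_0(U)$ lies in the middle half of some $H_j$. On that event, $C\in H_j$ unless $|\eta_0(U)-\bar C|\ge1/(8J)$. Lem. 4 and Markov's inequality give
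$$\sum_j\mathbb E\xi_j\ge\tfrac14-64J^2K_0\cdot2a=\tfrac3{16}.$$

*The labels do not identify its sign.* Let $d_j$ be the total variation distance between the training transcripts under $\sigma$ and under $\sigma$ with $\sigma_{ij}$ flipped, averaged over $\sigma$. Each label in $W_{ij}$ contributes at most $37a^2$ to their KL divergence, because both Bernoulli means lie in $[1/8,7/8]$. Other observations contribute nothing. The chain rule, which allows adaptive choices, together with the inequalities of Pinsker and Jensen, yields
$$\frac1J\sum_jd_j\le\sqrt{\frac{37a^2\bar m}{2J}}\le\frac18.$$

*Conclusion.* Put $r_j=\mathbb E_{M_i}[(Y-C)\mathbf 1\{C\in H_j\}]$. For a fixed report, flipping $\sigma_{ij}$ changes $r_j$ by $2a\xi_j$. The two absolute values therefore sum to at least $2a\xi_j$. Integrate this inequality against the minimum of the two transcript laws and average over $\sigma$:
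$$\mathbb E|r_j|\ge a\big(\mathbb E\xi_j-d_j/(2J)\big).$$
Since $\mathrm{ECE}_{M_i}(C)\ge\sum_j|r_j|$,
$$\epsilon\ge a\big(\tfrac3{16}-\tfrac1{16}\big)\gtrsim J^{-2}\gtrsim\min\{1,\bar m^{-2/5}\}.$$
The two values of $\bar m$ give the label lower bounds in Thms. 2 and 3. □
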